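\documentclass[a4paper,11pt]{article}

\usepackage[authoryear,round]{natbib}
\usepackage{amsmath,amsthm,amssymb}

\theoremstyle{plain}
\newtheorem{defi}{Definition}[section]
\newtheorem{lem}[defi]{Lemma}
\newtheorem{thm}[defi]{Theorem}
\newtheorem{prop}[defi]{Proposition}
\newtheorem{cor}[defi]{Corollary}
\newtheorem{assumption}[defi]{Assumption}
\theoremstyle{definition}
\newtheorem{rem}[defi]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathcal{I}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\sgn}{sgn}

\title{A short proof of moment convergence of composite likelihood estimators for determinantal point processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The two step composite likelihood estimator of arbitrary order for a stationary determinantal point process (DPP) is considered. We give a short proof of the theorem of Fujimori, Sakamoto and Shimizu on the convergence of its moments. One spanning tree estimate, which needs only a bounded and square integrable kernel, gives the moment bounds, the limiting variance and the central limit theorem for the score. A pathwise inequality then transfers the moment bounds to the estimator. No mixing property, ergodic theorem, consistency theorem or large deviation inequality is used. We also correct two hypotheses of the original statement.
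\end{abstract}

\section{Introduction}
Determinantal point processes (DPPs), which go back to \cite{macchi}, are standard models for point patterns with repulsion. In the stationary case, ergodicity is due to \cite{soshnikov}, and Brillinger mixing is treated by \cite{BL16} and, for integrable kernels, by \cite{heinrich}. Using negative association, \cite{PDL} proved a central limit theorem for sums over nearby points under a polynomial decay condition on the kernel.

On the statistical side, parametric families were developed by \cite{LMR}. Asymptotic normality was obtained by \cite{BL17} for minimum contrast estimators and by \cite{LPW} for suitable roots of estimating equations. \cite{FSS} extended the composite likelihood of \cite{guan} to every order $p\geq2$. Their main result, Theorem 4.1, states that all moments of the normalized estimator converge to those of its Gaussian limit. Their argument combines ergodicity, Brillinger mixing, the consistency theorem of \cite{guan}, a separate computation of the variance, and the polynomial type large deviation inequality of \cite{yoshida}. We know of no other proof.

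In this paper, we prove that theorem without any of these ingredients. Two of its hypotheses need correction: one is satisfied by no kernel and is weakened here, and identifiability has to be imposed on the composite likelihood rather than on the kernel (Remark \ref{compare}). The proof rests on two observations. First, the $m$-th cumulant of a sum over the window $D_n$ need not be shown to be $O(|D_n|)$, which is the role of Brillinger mixing. For $m\geq3$ the bound $o(|D_n|^{m/2})$ is enough, and it follows from the Cauchy--Schwarz inequality. Second, the normalized error of the estimator is bounded, on every sample path, by a multiple of the Lipschitz constant of the centered and normalized composite likelihood. Apart from textbook probability, the only result that we quote in the proof is Sobolev's inequality.

Several devices are borrowed. The expansion of cumulants into connected diagrams is classical; see \cite{jolivet} and, for DPPs, \citet[Lemma 1]{FGY}, who also work with little-$o$ bounds for diagrams, on the sphere. Our use of square integrability is modelled on the argument of \cite{BM} for Gaussian fields. The pathwise inequality is a standard stability estimate in optimization \citep[Section 4.4]{BS}. Sobolev's inequality is used as in \cite{yoshida} and \cite{FSS}. Another route to moment convergence that avoids large deviations is given by \cite{NN}.

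Section \ref{setups} contains the model and the assumptions. In Section \ref{estimation} we define the estimator and study the random and the deterministic part of the composite likelihood. The theorem is proved in Section \ref{moments}, and Section \ref{examples} illustrates the assumptions.

Throughout, $|\cdot|$ is the Euclidean norm of a vector or tensor, or the volume of a set, and $\partial_\alpha^j$ is the tensor of $j$-th derivatives in $\alpha$. The constant implied by $\lesssim$ never depends on $n$.

\section{Determinantal point processes}\label{setups}
Let $\theta=(\lambda,\alpha)$ range over $\Theta=\Theta_\lambda\times\Theta_\alpha\subset(0,\infty)\times\R^q$, and consider the kernels $K_\theta(x,y)=\lambda C_\alpha(x-y)$ on $\R^d$. We impose the usual existence condition.

\begin{assumption}\label{existence}
For every $\theta\in\Theta$, the function $C_\alpha\in L^2(\R^d)$ is real and positive definite, $C_\alpha(0)=1$, and its Fourier transform takes values in $[0,1/\lambda]$.
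\end{assumption}

Let $\theta_0=(\lambda_0,\alpha_0)$ be the true value and put $K=\lambda_0C_{\alpha_0}$, so that $|K|\leq\lambda_0$ and $K\in L^2(\R^d)$. Let $X$ be the DPP with kernel $K_{\theta_0}$. This means that, for every $l\geq1$ and every bounded Borel function $g$ with bounded support,
\begin{equation}\label{campbell}
\E\sum_{x\in X^l}^{\neq}g(x)=\int_{(\R^d)^l}g(x)\det\big(K(x_i-x_j)\big)_{i,j\leq l}\,dx,
\end{equation}
where the sum is over tuples of distinct points.

Fix an integer $p\geq2$ and $r>0$. For $1\leq k\leq p$, call a Borel function $h:(\R^d)^k\to\R$ \emph{local} if it is bounded, is invariant under a common translation of its arguments, and vanishes unless $|x_j-x_1|\leq r$ for all $j$. For $k=1$ these are the constants. The weight is a local function $w\geq0$ of $p$ points which is not almost everywhere zero. Let $S$ be the set of $p$-tuples of distinct points at which $w>0$, and put
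\[
\tilde\rho_\alpha(x)=\det\big(C_\alpha(x_i-x_j)\big)_{i,j\leq p}.
\]

\begin{assumption}\label{regularity}
The model has the following properties.
\begin{itemize}
\item[(i)] For $\alpha\neq\alpha_0$, the ratio $\tilde\rho_\alpha/\tilde\rho_{\alpha_0}$ is not almost everywhere constant on $S$.
\item[(ii)] For $x\in S$, the function $\alpha\mapsto\tilde\rho_\alpha(x)$ is positive and of class $C^3$, and $\partial_\alpha^j\log\tilde\rho_\alpha(x)$ is bounded on $\Theta_\alpha\times S$ for $j=1,2,3$.
\item[(iii)] The set $\Theta$ is compact and convex, and $\theta_0$ is an interior point.
\end{itemize}
\end{assumption}

\begin{rem}\label{compare}
This is the setting of \cite{FSS}, where nonnegativity and translation invariance of the weight are tacit, with two changes.

First, they assume that $K_\theta$ has four bounded derivatives in $\theta$ and that the joint intensities are bounded away from zero. These conditions imply (ii). However, a joint intensity vanishes when two points coincide, so their lower bound holds for no kernel. Restricted to distinct points, it still excludes every continuous kernel. The weaker condition (ii) holds in their numerical examples (Section \ref{examples}).

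Second, they assume that $K_\theta$ on $\{|x-y|\leq r\}$ determines $\theta$, and in the proof of their Theorem 3.2 they assert that the expected score vanishes only at $\alpha_0$. Condition (i) follows from that assertion, since the expected score vanishes at every $\alpha$ for which the ratio is constant. It also follows from their condition (M4). Thus (i) is already used in their proof. It cannot be replaced by the condition on the kernel, under which even consistency can fail (Section \ref{examples}).
\end{rem}

\section{Two step composite likelihood estimator}\label{estimation}
\subsection{Estimation method}
The process is observed in bounded Borel sets $D_n$ such that
\[
|D_n|\asymp n^d,\qquad \mu_{d-1}(\partial D_n)\lesssim n^{d-1},
\]
where $\mu_{d-1}$ is the $(d-1)$-dimensional Hausdorff measure. Let $N_n$ be the number of points of $X$ in $D_n$, and set
\begin{align*}
\mathbb{H}_n(\lambda)&=N_n\log\lambda-\lambda|D_n|,\\
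CL_n(\alpha)&=\sum_{x\in(X\cap D_n)^p}^{\neq}w(x)\Big\{\log\tilde\rho_\alpha(x)-\log\int_{D_n^p}w(y)\tilde\rho_\alpha(y)\,dy\Big\}.
\end{align*}
Terms with $w(x)=0$ are omitted. The intensity does not appear in $CL_n$ because the factor $\lambda^p$ cancels between the two logarithms.

\begin{defi}
A generalized maximum composite likelihood estimator of order $p$ is any measurable $\hat\theta_n=(\hat\lambda_n,\hat\alpha_n)$ such that $\hat\lambda_n$ maximizes $\mathbb{H}_n$ on $\Theta_\lambda$ and $\hat\alpha_n$ maximizes $CL_n$ on $\Theta_\alpha$.
\end{defi}

The score is the vector $U_n(\theta)=(\partial_\lambda\mathbb{H}_n(\lambda),\partial_\alpha CL_n(\alpha))\in\R^{q+1}$.

\subsection{Local sums of stationary DPPs}
For $v=(v_2,\ldots,v_l)\in(\R^d)^{l-1}$, let $e_n(v)\in[0,1]$ be the proportion, by volume, of the points $x\in D_n$ such that $x+v_j\in D_n$ for all $j$. For a bounded translation invariant function $g$, a change of variables gives
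\begin{equation}\label{average}
\frac1{|D_n|}\int_{D_n^l}g(x)\,dx=\int g(0,v)\,e_n(v)\,dv,
\end{equation}
where the right side means $g(0)$ if $l=1$. Moreover, $e_n\to1$ pointwise. Indeed, if $x\in D_n$ and $x+v_j\notin D_n$, then $x\in\partial D_n-[0,1]v_j$. Covering $\partial D_n$ by small balls shows that this set has volume $\lesssim(1+|v_j|)\mu_{d-1}(\partial D_n)=o(|D_n|)$.

For a local function $h$ of $k$ points, put
\[
T_n(h)=\sum_{x\in(X\cap D_n)^k}^{\neq}h(x),\qquad
G_n(h)=\frac{T_n(h)-\E T_n(h)}{\sqrt{|D_n|}}.
\]
In particular $N_n=T_n(1)$, with $k=1$. The next proposition is all that we need to know about the dependence in $X$.

\begin{prop}\label{local}
Under Assumption \ref{existence}, the following statements hold.
\begin{itemize}
\item[(a)] For every even $L$, $\E|G_n(h)|^L\lesssim\|h\|_\infty^L$ uniformly over local functions $h$.
\item[(b)] For any finite family $(h_a)$ of local functions, the covariance matrix of $(G_n(h_a))_a$ has a limit, and this vector converges in law to the centered normal distribution with the limiting covariance.
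\end{itemize}
\end{prop}

\begin{proof}
Let $m\geq2$ and let $h_1,\ldots,h_m$ be local, with $\|h_a\|_\infty\leq1$. Multiply out $\prod_aT_n(h_a)$, sort the terms according to which arguments coincide, apply (\ref{campbell}) and expand the determinant. This writes $\E\prod_aT_n(h_a)$ as a finite sum of integrals
\[
\int_{D_n^l}F(x)\,dx,\qquad
F(x)=\sgn(\sigma)\prod_{a=1}^mh_a(x_{I_a})\prod_{i=1}^lK(x_i-x_{\sigma(i)}).
\]
There is one integral for each \emph{diagram}, which consists of a pattern of coincidences and a permutation $\sigma$ of the resulting $l$ variables. Here $I_a$ lists the variables that occur in $h_a$. Link $a$ and $a'$ if $I_{a'}$ meets $I_a$ or $\sigma(I_a)$. Each integral factorizes over the connected components of this graph. Comparing with the formula that expresses moments through cumulants, we see that the joint cumulant of $T_n(h_1),\ldots,T_n(h_m)$ is the sum over connected diagrams.

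We claim that every connected diagram satisfies
\begin{equation}\label{tree}
\int_{D_n^l}|F|\lesssim|D_n|\,b_n^{m-2},\qquad\text{where }\ b_n=1+\sup_{|A|\leq|D_n|}\int_A|K|.
\end{equation}
Merge overlapping lists $I_a$ until the variables are partitioned into $s\leq m$ clusters. Choose one variable $y_j$ in the $j$-th cluster and write each of the others as $y_j$ plus an offset. Where $F\neq0$, all offsets have length at most $2mr$. It therefore suffices to bound the integral over $y\in D_n^s$, uniformly in the offsets. If $s=1$, it is $\lesssim|D_n|$ because $F$ is bounded.

Let $s\geq2$. A factor $K$ whose variables lie in different clusters $j,j'$ has the form $K(y_j-y_{j'}+z)$ with $z$ fixed; regard it as an edge from $j$ to $j'$. The resulting multigraph is connected. Since $\sigma$ is a permutation, as many edges enter each cluster as leave it, so every degree is at least two. Keep the edges of a spanning tree, together with a second edge at one of its leaves, and bound all other factors of $F$ by constants. Integrating out that leaf gives at most $\|K\|_{L^2}^2$, by the Cauchy--Schwarz inequality. A tree on $s-1$ vertices remains. Integrate out its leaves one at a time. Each of these $s-2$ integrations gives at most $b_n$, and the last vertex gives $|D_n|$. This proves (\ref{tree}).

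For every $R>0$ we have
\[
b_n\leq1+\int_{|x|\leq R}|K|+\sqrt{|D_n|}\,\Big(\int_{|x|>R}K^2\Big)^{1/2},
\]
so $b_n=o(\sqrt{|D_n|})$. By (\ref{tree}), the joint cumulant of $G_n(h_1),\ldots,G_n(h_m)$ is in absolute value $\lesssim(b_n/\sqrt{|D_n|})^{m-2}$, uniformly in the $h_a$. It is thus bounded for $m=2$ and tends to zero for $m\geq3$. As moments are polynomials in cumulants, (a) follows.

For $m=2$, (\ref{average}), (\ref{tree}) and Fatou's lemma show that $F(0,\cdot)$ is integrable. Hence $|D_n|^{-1}\int_{D_n^l}F\to\int F(0,v)\,dv$ by dominated convergence. So the covariances converge, and (b) follows by the method of moments.
\end{proof}

\subsection{Decomposition of the composite likelihood}
Assumptions \ref{existence} and \ref{regularity} are in force in this subsection. Put $\ell_\alpha=\log(\tilde\rho_\alpha/\tilde\rho_{\alpha_0})$ on $S$ and $\ell_\alpha=0$ elsewhere. By (ii) and (iii), $\ell_\alpha$ and its first three derivatives are uniformly bounded. For $n\leq\infty$, with $e_\infty=1$, define a finite measure $\nu_n$ and two functions of $\alpha$ by
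\begin{gather*}
\nu_n(g)=\lambda_0^p\int(g\,w\,\tilde\rho_{\alpha_0})(0,v)\,e_n(v)\,dv,\\
\Lambda_n(\alpha)=\log\frac{\nu_n(\exp\ell_\alpha)}{\nu_n(1)},\qquad
Y_n(\alpha)=\nu_n(\ell_\alpha)-\nu_n(1)\Lambda_n(\alpha).
\end{gather*}
By dominated convergence, $\nu_n\to\nu_\infty\neq0$ in total variation. We discard the finitely many $n$ with $\nu_n=0$. Differentiating under the integral sign, we obtain
\begin{equation}\label{smooth}
\Lambda_n\to\Lambda_\infty\quad\text{and}\quad Y_n\to Y_\infty\qquad\text{in }C^3(\Theta_\alpha).
\end{equation}
Jensen's inequality gives $Y_n\leq0=Y_n(\alpha_0)$, and therefore $\partial_\alpha Y_n(\alpha_0)=0$.

Let $h_{n,\alpha}=w\,(\ell_\alpha-\Lambda_n(\alpha))$ and $Z_n(\alpha)=G_n(h_{n,\alpha})$. By (\ref{campbell}) and (\ref{average}), we have the exact identity
\begin{equation}\label{split}
CL_n(\alpha)-CL_n(\alpha_0)=T_n(h_{n,\alpha})=|D_n|\,Y_n(\alpha)+\sqrt{|D_n|}\,Z_n(\alpha).
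\end{equation}
For $j\leq3$, the entries of $\partial_\alpha^jh_{n,\alpha}$ are local functions, bounded uniformly in $n$ and $\alpha$, and $\partial_\alpha^jZ_n(\alpha)=G_n(\partial_\alpha^jh_{n,\alpha})$.

\begin{prop}\label{score}
The limit $\Sigma=\lim_n\Var[U_n(\theta_0)/\sqrt{|D_n|}]$ exists, and $U_n(\theta_0)/\sqrt{|D_n|}$ converges in law to $N(0,\Sigma)$.
\end{prop}

\begin{proof}
Since $\partial_\alpha Y_n(\alpha_0)=0$, the vector in question is $(G_n(1)/\lambda_0,\,G_n(\partial_\alpha h_{n,\alpha_0}))$. By (\ref{smooth}) and Proposition \ref{local}(a), replacing $\partial_\alpha h_{n,\alpha_0}$ by $\partial_\alpha h_{\infty,\alpha_0}$ changes it by $o(1)$ in $L^2$. Now apply Proposition \ref{local}(b).
\end{proof}

The information matrix $\I=-\lim_n|D_n|^{-1}\E[\partial_\theta U_n(\theta_0)]$ exists by (\ref{smooth}) and (\ref{split}), and equals
\[
\I=\begin{pmatrix}1/\lambda_0&0\\0&\I_{22}\end{pmatrix},\qquad \I_{22}=-\partial_\alpha^2Y_\infty(\alpha_0).
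\]
In \cite{FSS}, $\Sigma$ and $\I$ are written $\Sigma^{(p)}(\theta_0)$ and $\I^{(p)}(\theta_0)$.

\begin{lem}\label{quadratic}
If $\I_{22}$ is positive definite, there is $c>0$ such that $Y_n(\alpha)\leq-c|\alpha-\alpha_0|^2$ for all $\alpha\in\Theta_\alpha$ and all large $n$.
\end{lem}

\begin{proof}
By (\ref{smooth}), there is an open ball $B$ around $\alpha_0$ on which $\partial_\alpha^2Y_n$ is negative definite, uniformly in $\alpha$ and in large $n$. Taylor's formula gives the bound on $B$. By (i), Jensen's inequality is strict for $n=\infty$ and $\alpha\neq\alpha_0$. Thus $Y_\infty\leq-2\varepsilon$ on the compact set $\Theta_\alpha\setminus B$ for some $\varepsilon>0$, and $Y_n\leq-\varepsilon$ there for large $n$. This suffices because $\Theta_\alpha$ is bounded.
\end{proof}

\section{Moment convergence of the estimator}\label{moments}
We can now prove the theorem of \cite{FSS}. The matrix $\Sigma$ is allowed to be singular.

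\begin{thm}\label{main}
Let Assumptions \ref{existence} and \ref{regularity} hold, and let $\I_{22}$ be positive definite. Put $\hat u_n=\sqrt{|D_n|}(\hat\theta_n-\theta_0)$ and let $u\sim N(0,\I^{-1}\Sigma\I^{-1})$. Then
\[
\lim_{n\to\infty}\E[f(\hat u_n)]=\E[f(u)]
\]
for every Borel function $f:\R^{q+1}\to\R$ of polynomial growth which is almost surely continuous at $u$.
\end{thm}

Continuity of $f$ is tacit in the original statement. It cannot be omitted, since the first coordinate of $\hat u_n$ takes only countably many values.

\begin{proof}
\emph{Moment bounds.} Let $L>q$ be even. Sobolev's inequality on the convex body $\Theta_\alpha$ states that
\[
\sup_{\Theta_\alpha}|g|^L\lesssim\int_{\Theta_\alpha}\big(|g|^L+|\partial_\alpha g|^L\big)\,d\alpha,\qquad g\in C^1(\Theta_\alpha);
\]
see \citet[Theorem 4.12]{AF}. Put $W_n=\sup_{\Theta_\alpha}(|\partial_\alpha Z_n|+|\partial_\alpha^2Z_n|)$. This inequality and Proposition \ref{local}(a) give
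\begin{equation}\label{W}
\E W_n^L\lesssim\sum_{j=1}^3\int_{\Theta_\alpha}\E\big|G_n(\partial_\alpha^jh_{n,\alpha})\big|^L\,d\alpha\lesssim1.
\end{equation}
Write $\delta_n=\hat\alpha_n-\alpha_0$. By (\ref{split}), Lemma \ref{quadratic} and $Z_n(\alpha_0)=0$, for large $n$,
\[
0\leq CL_n(\hat\alpha_n)-CL_n(\alpha_0)\leq-c\,|D_n|\,|\delta_n|^2+\sqrt{|D_n|}\,W_n|\delta_n|.
\]
Hence $\sqrt{|D_n|}\,|\delta_n|\leq W_n/c$. Also, $\hat\lambda_n$ is the point of the interval $\Theta_\lambda$ nearest to $N_n/|D_n|$, so $\sqrt{|D_n|}\,|\hat\lambda_n-\lambda_0|\leq|G_n(1)|$. Therefore
\begin{equation}\label{pathwise}
|\hat u_n|\leq|G_n(1)|+W_n/c,
\end{equation}
and every moment of $\hat u_n$ is bounded in $n$.

\emph{Limit law.} By (\ref{pathwise}), $\hat\theta_n\to\theta_0$ in probability, so $\hat\theta_n$ is an interior point of $\Theta$ with probability tending to one. On that event $\hat\lambda_n=N_n/|D_n|$ and $\partial_\alpha CL_n(\hat\alpha_n)=0$. By (\ref{split}) and $\partial_\alpha Y_n(\alpha_0)=0$, the latter equation reads
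\[
\Big(-\int_0^1\partial_\alpha^2Y_n(\alpha_0+t\delta_n)\,dt\Big)\sqrt{|D_n|}\,\delta_n=\partial_\alpha Z_n(\hat\alpha_n).
\]
The matrix on the left tends to $\I_{22}$ in probability, by (\ref{smooth}). The right side differs from $\partial_\alpha Z_n(\alpha_0)=\partial_\alpha CL_n(\alpha_0)/\sqrt{|D_n|}$ by at most $W_n|\delta_n|$, which is $o_{\mathbb P}(1)$ by (\ref{W}). As $\hat u_n$ is tight, we get
\[
\I\,\hat u_n=U_n(\theta_0)/\sqrt{|D_n|}+o_{\mathbb P}(1).
\]
By Proposition \ref{score}, $\hat u_n\to u$ in law, and hence $f(\hat u_n)\to f(u)$ in law. The moment bounds make $f(\hat u_n)$ uniformly integrable, so the expectations converge.
\end{proof}

The two halves of the proof also give Corollary 4.2 of \cite{FSS}.

\begin{cor}
In the setting of Theorem \ref{main}, $\hat u_n$ converges in law to $N(0,\I^{-1}\Sigma\I^{-1})$, and $\sup_n\E|\hat u_n|^L<\infty$ for every $L>0$.
\end{cor}

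\section{Examples}\label{examples}
This section supports Remark \ref{compare} and is not needed for the proof. We take $p=2$ and $q=1$. Differentiating $Y_\infty$ twice shows that $\I_{22}/\nu_\infty(1)$ is the variance of $\partial_\alpha\ell_{\alpha_0}$ under $\nu_\infty/\nu_\infty(1)$. So $\I_{22}>0$ unless $\partial_\alpha\ell_{\alpha_0}$ is almost everywhere constant on $S$.

The Gaussian, Laplace and Cauchy models simulated by \cite{FSS} have $C_\alpha(x)=\phi(|x|/\alpha)$, where $\phi(t)$ is $e^{-t^2}$, $e^{-t}$ or $(1+t^2)^{-\beta}$ with a known $\beta>d/2$. Let $\Theta\subset(0,\infty)^2$ be a compact rectangle around $\theta_0$ on which Assumption \ref{existence} holds. Then $\tilde\rho_\alpha(x)=\psi(|x_1-x_2|/\alpha)$ with $\psi=1-\phi^2$. In each case $\psi(t)=t^k\chi(t)$, where $k\in\{1,2\}$ and $\chi$ is smooth and positive on $[0,\infty)$. This gives (ii). Further, $\psi$ is analytic and increases strictly to $1$. If $\psi(t/\alpha)/\psi(t/\alpha_0)$ is constant on a set of positive measure, it is constant on $(0,\infty)$, the constant is $1$, and so $\alpha=\alpha_0$. This gives (i). Likewise, $\I_{22}=0$ would make $t\psi'(t)/\psi(t)$ constant on $(0,\infty)$, and $\psi$ would be a multiple of a power of $t$, which it is not. Theorem \ref{main} therefore applies to all three models.

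Finally, we show that identifiability of the kernel cannot replace (i). Let $d=1$, $r=3$, $w=1_{\{|x_1-x_2|\leq3\}}$, $\Theta=[1/4,1/2]\times[-1/2,1/2]$ and $\alpha_0=1/4$. With $\tau(x)=\max(1-|x|,0)$ and a fixed $\gamma\in(0,1]$, put $C_\alpha(0)=1$ and
\[
C_\alpha(x)=\gamma\{\tau(x)+\alpha\tau(x-2)+\alpha\tau(x+2)\},\qquad x\neq0.
\]
The Fourier transform is $\gamma\hat\tau(\xi)(1+2\alpha\cos2\xi)\in[0,2]$, so Assumption \ref{existence} holds. For $\gamma=1$ the kernel is continuous. For $\gamma<1$ the process is the union of a DPP with continuous kernel and an independent Poisson process. Its $l$-th joint intensity is then at least $\lambda^l(1-\gamma)^l$ at distinct points, so even the lower bound discussed in Remark \ref{compare} holds there. In both cases $K_\theta$ on $\{|x-y|\leq3\}$ determines $\theta$. Also $\I_{22}>0$, because $\partial_\alpha\ell_{\alpha_0}$ vanishes for $|x_1-x_2|<1$ and does not vanish for $1<|x_1-x_2|<3$. But $\tilde\rho_\alpha(x)=1-C_\alpha(x_1-x_2)^2$ is even in $\alpha$. Hence $-|\hat\alpha_n|$ also maximizes $CL_n$, and this estimator is not consistent.

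\end{document}
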